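# Three Consecutive Inertial Steps: A Sharp Threshold for Accelerating Distributed Nash Equilibrium Seeking in Unconstrained Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how far inertia can accelerate the fixed-step distributed iteration for generalized Nash equilibrium (GNE) seeking to which Feng, Xu and Cao added alternating inertia and overrelaxation. Let $\kappa$ be the condition number of the game, and fix the communication graph and the ratios of the players' step-sizes. We prove that alternating inertia, with arbitrary coefficients and relaxation, needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations in the worst case. Without relaxation, the same holds if inertia is never negative or is never used three times in a row. Three consecutive steps with coefficients $H-1,-1/H,H-1$ remove this barrier and give the optimal order $\kappa\log(1/\varepsilon)$ in unconstrained games. With constants depending on the constraints, this upper bound also holds globally under independent affine equality constraints, and locally at nondegenerate equilibria under polyhedral constraints.

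**Keywords:** generalized Nash equilibrium; partial decision; alternating inertia; lower bound; condition number

## 1. Introduction

In a networked game with partial-decision information, each player must estimate its opponents' actions from its neighbors' messages. Pavel [1] gave a fixed-step forward–backward iteration that finds a GNE in this setting. To speed it up cheaply, Feng, Xu and Cao [2] add inertia or overrelaxation at every second iteration. They prove convergence and observe a speed-up numerically, but give no rate. This raises two questions: how much can alternation gain, and can a different placement of the inertial steps gain more?

Alternating inertia goes back to [3]. Iutzeler and Hendrickx [4] related it to alternating relaxation and optimized it for affine maps with real spectrum. Other inertial GNE algorithms appear in [5–7]. For a game with condition number $\kappa$, the best partial-decision complexity that we know in the literature is of order $\kappa^2\log(1/\varepsilon)$ [8]. That result allows local constraints and needs only restricted strong monotonicity. With full information, the extragradient method [9] has the optimal order $\kappa\log(1/\varepsilon)$ [10,11]. In that setting, constant negative momentum helps but is suboptimal [12,13], and gradient descent–ascent can be repaired by step-sizes that are time-varying, player-dependent and sometimes negative [14].

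We keep the operator of [1,2] and let its inertial coefficients, common to all players, vary with time. A maximal run of consecutive inertial steps is called a *burst*. For a fixed graph and fixed step-size ratios, we prove the following.

- Bursts of length one or two, and positive bursts of any length, require $\Omega(\kappa^2\log(1/\varepsilon))$ iterations (Theorem 1). Arbitrary relaxation is allowed when all bursts have length one, so both algorithms of [2] are covered.
- Bursts of length three achieve $O(\kappa\log(1/\varepsilon))$ in nonlinear games that are unconstrained or have independent affine equality constraints of fixed conditioning (Theorem 3). For polyhedral constraints we obtain only a local result, under nondegeneracy (Corollary 2).
- If the graph is neither complete nor a star and the step-sizes obey a stability-type bound, bursts of three need coefficients of order $\sqrt\kappa$ to reach this complexity (Theorem 2). Without shared constraints, this size suffices.

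Thus the placement of inertial steps matters more than their frequency. Two in every three iterations cannot beat $\kappa^2$, whereas three in every $O(\log\kappa)$ iterations give $O(\kappa\log\kappa)$ in the setting of Theorem 3.

The use of residual polynomials is classical; see [10]. The inability of real step-sizes common to all players to damp a rotation appears in [14]. Our construction combines the extragradient step [9], projective integration [15] and finite-time consensus [16]. In effect, it runs extragradient with inner consensus rounds. The contribution is that inertial coefficients alone can do this, and that three is the exact burst length required.

Section 2 collects tools and Section 3 formulates the game. Section 4 proves the bounds, Section 5 gives an example, and Section 6 concludes.

**Notations:** $e_i$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\circ$ and $\otimes$ are the entrywise and Kronecker products. $P_S$ is the projection onto $S$, $N_S$ is its normal cone, and Arg is the principal argument.

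## 2. Preliminary

### 2.1. Inertial Iterations

For an operator $T$, put $G=\mathrm{Id}-T$ and consider
$$\tilde\varpi_k=\varpi_k+\rho_k(\varpi_k-\varpi_{k-1}),\qquad \varpi_{k+1}=\tilde\varpi_k-\eta_kG(\tilde\varpi_k), \tag{1}$$
where $\rho_k,\eta_k\in\mathbf R$ and $\rho_0=0$. Unless stated otherwise, $\eta_k\equiv1$.

A *burst* is a maximal run of indices with $\rho_k\ne0$. A *block* is an index with $\rho_k=0$ together with the burst, possibly empty, that follows it. We name a block by its coefficients. Its output depends only on its input.

Consider the block $(0,H-1,-1/H,H-1)$ with input $y_0$. Let $y_0,\dots,y_3$ be its extrapolated points and $g_j=G(y_j)$. Substitution in (1) gives
$$y_1=y_0-Hg_0,\qquad y_2=y_1+(1-1/H)(g_0-g_1),\qquad y_3=y_0-g_0-Hg_2, \tag{2}$$
and the output is $y_3-g_3$.

If $G$ is linear, then $\varpi_k=p_k(G)\varpi_0$, where $p_k$ is a real polynomial of degree at most $k$ with $p_k(0)=1$. It is the product of the polynomials of the blocks, the last one possibly truncated. The block $(0)$ gives $1-\zeta$, and direct expansion gives
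$$\begin{aligned}(0,\rho_1):&\quad(1-\zeta)\big(1-(1+\rho_1)\zeta\big),\\ (0,\rho_1,\rho_2):&\quad(1-\zeta)^2\big(1-(1+\rho_1)(1+\rho_2)\zeta\big),\\ (0,\rho_1,\rho_2,\rho_3):&\quad(1-\zeta)^2(1-a_1\zeta+a_2\zeta^2),\end{aligned} \tag{3}$$
where $a_2=(1+\rho_1)(1+\rho_2)(1+\rho_3)$ and $a_1=a_2+1-\rho_1\rho_3$.

**Lemma 1.** *All zeros of every $p_k$ are real in each of the following cases:*

*(a) every burst has length one, and the $\eta_k$ are arbitrary;*

*(b) $\eta_k\equiv1$, and every burst has length at most two or has only positive coefficients.*

**Proof.** In case (a), a block contributes $1-\eta_0\zeta$ or $(1-\eta_1\zeta)(1-(1+\rho_1)\eta_0\zeta)$. In case (b), short bursts are covered by (3).

For a positive burst we use the classical argument for orthogonal polynomials [17]. Let $\zeta\notin\mathbf R$ and write $1-\zeta=y^2$ with $\operatorname{Im}y>0$. Within the block, $\pi_j=p_j(\zeta)/y^j$ satisfies
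$$\pi_0=1,\qquad\pi_1=y,\qquad\pi_{j+1}=(1+\rho_j)y\pi_j-\rho_j\pi_{j-1}.$$
By induction, $\operatorname{Im}(\pi_{j+1}/\pi_j)>0$. Hence no $\pi_j$ vanishes. □

### 2.2. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ vertices, with weights $w_{ij}$, neighbor sets $\mathcal N_i$, degrees $d_i$ and Laplacian $L$. The eigenvalues of $L$ are $0<s_2\le\dots\le s_N$.

For a positive diagonal matrix $E$ of trace one, define $U(t)=t(L+tE)^{-1}$. Simultaneous diagonalization of $L$ and $E$ gives
$$U(t)=\mathbf 1\mathbf 1^\top+tZ+O(|t|^2)\qquad(t\to0). \tag{4}$$
Here $Z\ne0$ is positive semidefinite, $ZE\mathbf 1=0$, and $LZy=y$ for $y\perp\mathbf 1$. In particular, $Z$ has a negative off-diagonal entry.

If distinct vertices $i,j$ are at distance $d$, the Neumann series gives, for some $p>0$,
$$U_{ii}(t)=E_{ii}^{-1}+O(1/|t|),\qquad U_{ij}(t)=p\,t^{-d}\big(1+O(1/|t|)\big)\qquad(|t|\to\infty). \tag{5}$$

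**Lemma 2.** *If $\mathcal G$ is neither complete nor a star, four distinct vertices can be labeled so that $(e_2-e_3)^\top Z(e_1-e_4)>0$.*

**Proof.** Otherwise, for every pair $i\ne j$, the vector $Z(e_i-e_j)$ is constant outside $\{i,j\}$. Subtracting this constant gives $v\neq0$, supported on $\{i,j\}$, with $Lv=e_i-e_j$. Thus $w_{ki}v_i+w_{kj}v_j=0$ for $k\notin\{i,j\}$. It follows that $\mathcal N_i\setminus\{j\}$ and $\mathcal N_j\setminus\{i\}$ are equal, or one of them is empty.

Since $\mathcal G$ is not complete, it has an induced path $i,j,k$. The pair $i,j$ forces $\mathcal N_i=\{j\}$. For each $l\notin\{i,j\}$, the pair $i,l$ then forces $\mathcal N_l=\{j\}$. So $\mathcal G$ is a star, a contradiction. □

## 3. Game Formulation

Player $i$ chooses $x_i$ in a closed convex set $\Omega_i\subseteq\mathbf R^{n_i}$ to minimize $J_i(x_i,x_{-i})$, subject to $m$ shared constraints $Ax\le b$. Here $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i$. Put $\Omega=\prod_i\Omega_i\subseteq\mathbf R^n$ and $F(x)=\operatorname{col}(\nabla_{x_i}J_i(x))$. The variational GNE (v-GNE) $x^*$ solves the variational inequality for $F$ on the feasible set.

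**Assumption 1.** *$F$ is $\mu$-strongly monotone and $\theta_0$-Lipschitz on $\mathbf R^n$. We write $\kappa=\theta_0/\mu$.*

**Assumption 2.** *The communication graph $\mathcal G$ is undirected and connected, and $N\ge2$.*

Player $i$ stores an estimate $\mathbf x_i\in\mathbf R^n$ whose $i$-th block is its action, together with $z_i,\lambda_i\in\mathbf R^m$. Let $\mathcal R\mathbf x$ be the vector of actions, $\mathbf A=\operatorname{diag}(A_i)$, $\mathbf b=\operatorname{col}(b_i)$ and $\mathbf F(\mathbf x)=\operatorname{col}(\nabla_{x_i}J_i(\mathbf x_i))$. Applying Assumption 1 to each block shows that $\mathbf F$ is $\theta_0$-Lipschitz. We also write $L$ for $L\otimes I$.

The operator $T$ of [1,2] maps $\varpi=(\mathbf x,\mathbf z,\boldsymbol\lambda)$ to
$$\begin{aligned}\mathbf x^+&=P_{\{\mathbf x:\,\mathcal R\mathbf x\in\Omega\}}\big[\mathbf x-\boldsymbol\tau\big(\mathcal R^\top(\mathbf F(\mathbf x)+\mathbf A^\top\boldsymbol\lambda)+cL\mathbf x\big)\big],\\ \mathbf z^+&=\mathbf z+\boldsymbol\nu L\boldsymbol\lambda,\\ \boldsymbol\lambda^+&=P_{\mathbf R_+^{Nm}}\big[\boldsymbol\lambda+\boldsymbol\sigma\big(\mathbf A\mathcal R(2\mathbf x^+-\mathbf x)-\mathbf b-L(2\mathbf z^+-\mathbf z)-L\boldsymbol\lambda\big)\big].\end{aligned} \tag{6}$$
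Here $c>0$, and the diagonal matrices $\boldsymbol\tau,\boldsymbol\nu,\boldsymbol\sigma$ contain the fixed step-sizes $\tau_i,\nu_i,\sigma_i>0$. For equality constraints $Ax=b$, the last projection is omitted. A game is *unconstrained* if $\Omega=\mathbf R^n$ and $m=0$; then $\varpi=\mathbf x$.

Algorithm 1 of [2] is (1) with $(\rho_k)=(0,\rho,0,\rho,\dots)$. Algorithm 2 of [2] has $\rho_k\equiv0$ and $(\eta_k)=(1,\eta,1,\eta,\dots)$. Both fall under Lemma 1(a).

## 4. Inertial Distributed v-GNE Algorithms

### 4.1. Lower Bounds

In this subsection, constants depend only on the weighted graph and the ratios $\tau_i/\tau_j$.

Identify each action space $\mathbf R^2$ with $\mathbf C$. A matrix $M\in\mathbf C^{N\times N}$ with real diagonal defines the unconstrained quadratic game
$$J_i(x)=\tfrac12M_{ii}|x_i|^2+\operatorname{Re}\Big(\bar x_i\sum_{j\ne i}M_{ij}x_j\Big),\qquad F(x)=Mx.$$
Call $M$ *admissible* if its Hermitian part is at least $\mu I$ and $\|M\|\le\theta_0$. Then Assumption 1 holds and $x^*=0$. If the estimates form the rows of a matrix $X$, then $G$ is the complex-linear map
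$$G(X)=\operatorname{diag}(\tau_i)\big(cLX+\operatorname{diag}(f)\big),\qquad f_i=\sum_jM_{ij}X_{ij}.$$

**Lemma 3.** *There is $C$ such that, for $\kappa\ge2C$ and all $c,\tau_i>0$, some admissible $M$ gives $G$ an eigenvalue $\zeta\ne0$ with*
$$|\operatorname{Re}\zeta|\le C|\zeta|/\kappa. \tag{7}$$
*If $\mathcal G$ is neither complete nor a star, one can also require*
$$|\zeta|\le C\tau_1(\theta_0+c)/\kappa. \tag{8}$$

**Proof.** We may assume that $\kappa$ is large. Put $\bar\tau=(\sum_i\tau_i^{-1})^{-1}$ and $E=\operatorname{diag}(\bar\tau/\tau_i)$. Suppose that $t\ne0$ and $v\ne0$ satisfy
$$(M\circ U(t))v=-ct\,v. \tag{9}$$
Then $X=U(t)\operatorname{diag}(v)$ has $f=-ctv$ and $c(L+tE)X=-\operatorname{diag}(f)$. Hence $\zeta=-c\bar\tau t$ is an eigenvalue of $G$.

(i) *Proof of (7).* For two players to be chosen, take
$$M=\mu I+\xi(e_1e_2^\top-e_2e_1^\top),\qquad0\le\xi\le\theta_0/2,$$
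which is admissible. Put $\beta=c/\mu$. Equation (9) has a nonzero solution if
$$Y(t):=\frac{(\beta t+U_{11}(t))(\beta t+U_{22}(t))}{U_{12}(t)^2}=-(\xi/\mu)^2.$$

Let $\psi=\pi/2+C_1/\kappa\le2\pi/3$, with $C_1$ sufficiently large. We seek a radius $r$ such that, on the arc $t=re^{\mathrm i\varphi}$, $0\le\varphi\le\psi$,

- $0<|Y|\le\kappa^2/4$;
- the continuous argument of $Y$, which starts at $0$, ends at a value $\Delta\ge\pi$.

*Large $\beta$.* Choose the players so that $Z_{12}<0$. By (4), there are $r_0,a_0>0$ such that, for $r\le r_0$, all entries of $U$ on the arc are within $1/2$ of $1$, and $\operatorname{Arg}U_{12}(re^{\mathrm i\psi})\le-a_0r$. If $\beta r\ge3$, factoring out $(\beta t)^2$ gives
$$0<|Y|\le9\beta^2r^2,\qquad\Delta\ge2\psi-\frac6{\beta r}+2a_0r.$$
Fix any $\beta_0\ge\max\{3/r_0,\,3/(a_0r_0^2)\}$. For $\beta\ge\beta_0$, take $r=\min\{r_0,\kappa/(6\beta)\}$. Then $|Y|\le\kappa^2/4$ and $\Delta\ge2\psi-36/\kappa\ge\pi$.

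*The range $\beta\le\beta_0$.* Let the two players be at distance $d$. Since $|\beta t+E_{ii}^{-1}|\ge1/2$ on the arc, (5) gives, for large $r$,
$$Y=p^{-2}t^{2d}(\beta t+E_{11}^{-1})(\beta t+E_{22}^{-1})\big(1+O(1/r)\big).$$
Consequently,
$$0<|Y|\le\tfrac14C_2^2r^{2d}(1+\beta r)^2,\qquad\Delta\ge2d\psi+\operatorname{Arg}(\beta re^{\mathrm i\psi}+E_{11}^{-1})-C_2/r.$$
If $\mathcal G$ is not complete, take $d=2$ and let $r$ be a large constant. Then $\Delta\ge\pi$ and $|Y|=O(1)$.

If $\mathcal G$ is complete, then $d=1$. Define $r$ by $C_2r(1+\beta r)=\kappa$, so that $r\to\infty$ with $\kappa$, uniformly in $\beta\le\beta_0$. If $\beta r\le1$, then $C_2/r\le2C_2^2/\kappa$. If $\beta r\ge1$, the Arg term exceeds a positive constant. In both cases $\Delta\ge\pi$.

The intermediate value theorem now gives a point of the arc at which $Y$ is negative. Thus, for some $\xi\le\theta_0/2$, there is an eigenvalue $\zeta\ne0$ with $\operatorname{Re}\zeta\le C_1|\zeta|/\kappa$. If $\operatorname{Re}\zeta\ge0$, this proves (7).

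Otherwise we decrease $\xi$. Zero is never an eigenvalue: if $G(X)=0$, the column sums of $cLX+\operatorname{diag}(f)$ give $f=0$, so all rows of $X$ equal some $x$ with $Mx=0$. At $\xi=0$, the map $G$ is self-adjoint and positive definite for the inner product with row weights $1/\tau_i$. By continuity, some intermediate $\xi$ gives a nonzero imaginary eigenvalue. This proves (7).

(ii) *Proof of (8).* In the same inner product, only the $\xi$-term fails to be self-adjoint. Hence $|\zeta|\le2|\operatorname{Im}\zeta|\le2\xi\max_i\tau_i$.

Let $C_3$ be a large constant, and take $\beta_0\ge C_3$. If $c\le C_3\mu$, part (i) gave $\xi=O(\mu)$, because $\mathcal G$ is not complete. If $c\ge\kappa\theta_0/C_3$, then $\xi\le C_3c/\kappa$. So (8) holds in these ranges.

For $C_3\mu\le c\le\kappa\theta_0/C_3$, use the four players of Lemma 2. All other players are decoupled, with $M_{ii}=\mu$ and $v_i=0$. Restrict all matrices to the four players, and put
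$$S=(e_1-e_4)(e_2-e_3)^\top+(e_2-e_3)(e_1-e_4)^\top.$$
Then $S$ has zero diagonal, $S\mathbf 1=0$, $\|S\|=2$ and $\gamma_0:=\mathbf 1^\top(S\circ Z)\mathbf 1>0$. Set
$$\xi=\min\{c,\theta_0/4\},\qquad\omega=\frac{8\mu c}{\gamma_0\xi},\qquad t=\frac{\mathrm i\omega}c.$$
In the present range, $|t|\le\omega/\xi=O(1/C_3)$.

We seek $M=\mathrm i\xi S+M_1$, where $M_1=\mu'I+K$, $\mu'$ is real, and $K$ is skew-Hermitian with zero diagonal. By (4), equation (9) with $v=\mathbf 1$ reads
$$(M_1\circ U(t))\mathbf 1=-\mathrm i\omega\mathbf 1+\frac{\xi\omega}c(S\circ Z)\mathbf 1+O(\omega^2/c), \tag{10}$$
where the right side does not depend on $M_1$.

The real-linear map $M_1\mapsto M_1\mathbf 1$ is onto $\mathbf C^4$, since its range contains $\mathbf 1$, $e_j-e_l$ and $\mathrm i(e_j+e_l)$ for $j\ne l$. For small $t$, the map on the left of (10) therefore has a uniformly bounded right inverse. So (10) has a solution $M_1=O(\omega)$. Summing the real parts in (10) gives
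$$4\mu'=\gamma_0\xi\omega/c+O(\omega^2/c)=8\mu\big(1+O(\omega/\xi)\big).$$
For large $C_3$, we get $\mu'\ge\mu$ and $\|M\|\le2\xi+O(\omega)\le\theta_0$. Thus $M$ is admissible, and $\zeta=-\mathrm i\bar\tau\omega$ satisfies (7) and (8). □

**Theorem 1.** *Suppose Assumption 2 holds, and let $\kappa\ge2C$ with $C$ from Lemma 3. For all $c,\tau_i>0$, there are an unconstrained quadratic game satisfying Assumption 1 and an initial point $\mathbf x_0\ne\mathbf 1\otimes x^*$ such that*
$$\|\mathbf x_k-\mathbf 1\otimes x^*\|^2\ge\Big(1-\frac{C^2}{\kappa^2}\Big)^k\|\mathbf x_0-\mathbf 1\otimes x^*\|^2$$
*for every $k$ and every sequence of coefficients covered by Lemma 1.*

**Proof.** Start at an eigenvector from Lemma 3, so that $\mathbf x_k=p_k(\zeta)\mathbf x_0$. By Lemma 1, $p_k(\zeta)$ is a product of at most $k$ factors $1-h\zeta$ with $h$ real. Minimizing over $h$ gives
$$|1-h\zeta|^2\ge1-(\operatorname{Re}\zeta)^2/|\zeta|^2\ge1-C^2/\kappa^2.\qquad\square \tag{11}$$

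**Remark 1.** One game defeats all these sequences at once, so adaptive or random coefficients do not help. The bound also applies under the compactness assumption of [2]. Take balls $\Omega_i$ centered at zero, $A=0$, $b_i>0$ and $\mathbf z_0=\boldsymbol\lambda_0=0$. For a given sequence and horizon, scale $\mathbf x_0$ down until the primal projections are inactive.

**Theorem 2.** *Suppose Assumption 2 holds, $\mathcal G$ is neither complete nor a star, and $\tau_i(\theta_0+cd_i)\le2$ for all $i$. There is $C'$ such that, for $1\le B\le\kappa/C'$, some unconstrained quadratic game satisfying Assumption 1 and some $\mathbf x_0\ne\mathbf 1\otimes x^*$ give*
$$\|\mathbf x_k-\mathbf 1\otimes x^*\|\ge\Big(1-\frac{C'B^2}{\kappa^2}\Big)^k\|\mathbf x_0-\mathbf 1\otimes x^*\|$$
*whenever $\eta_k\equiv1$, $|\rho_k|\le B$ and all bursts have length at most three.*

**Proof.** Start at an eigenvector satisfying (7) and (8). The step-size condition gives $|\zeta|=O(1/\kappa)$. Real linear factors of $p_k$ obey (11).

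If a quadratic factor in (3) has nonreal zeros, then $a_2>0$ and $a_1<2\sqrt{a_2}$. The formula for $a_1$ gives $(\sqrt{a_2}-1)^2<\rho_1\rho_3\le B^2$, so $a_2\le4B^2$. By (11),
$$|1-a_1\zeta+a_2\zeta^2|\ge|1-a_1\zeta|-4B^2|\zeta|^2\ge1-C'B^2/\kappa^2.$$
There are at most $k$ factors. □

### 4.2. Distributed v-GNE Seeking with Bursts of Three

**Assumption 3.** *Each $\Omega_i$ is an affine subspace with direction space $V_i$, and the shared constraints, if any, are equalities. With $V=\prod_iV_i$ and some $\chi\ge1$, we have $\theta_0=1$, $\|A\|\le\chi$ and $\|P_VA^\top\lambda\|\ge\|\lambda\|$ for all $\lambda$.*

The normalization is obtained by rescaling the costs and constraints whenever the rows of $A$ are independent on $V$. For $m=0$, take $\chi=1$. In this subsection, constants depend only on $\mathcal G$ and $\chi$.

Put $a=1/(2s_N)$, $\Lambda=aL$ and $\alpha_j=as_j$. Let $\delta\in(0,a]$ be small. We use one of two finite lists $\mathcal W$ of coefficients.

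The *plain list* consists of $\lceil C_0\log(1/\delta)\rceil$ zeros, where $C_0$ is a large constant. The *exact list* concatenates the following blocks:

- $(0,\alpha^{-1}-1)$ for $\alpha=\alpha_2,\dots,\alpha_N$;
- if $V\ne\mathbf R^n$, the same block for each eigenvalue $\alpha$, with multiplicity, of each principal submatrix of $\Lambda$ of order $N-1$;
- if $m>0$, the blocks $(0,\alpha_j^{-2}-1,-1/2,1)$ for $j=2,\dots,N$.

---

**Algorithm 3** Distributed v-GNE seeking with bursts of three.

**Initialization:** Choose any $\varpi_0$. Set $\tau_i=\sigma_i=\delta$, $c=a/\delta$, $\nu_i=a^2/\delta$, $\gamma=1/(4\chi)$ and $H=N\gamma/\delta$.

**Acceleration:** Let $(\rho_k)$ repeat the list
$$\mathcal W,\quad\mathcal W,\quad(0,\ H-1,\ -1/H,\ H-1),\quad\mathcal W.$$

**Update:** $\varpi_{k+1}=T(\varpi_k+\rho_k(\varpi_k-\varpi_{k-1}))$.

---

Let $(x^*,\lambda^*)$ be the unique KKT pair. Choose $\mathbf z^*$ with $L\mathbf z^*=\mathbf Ax^*-\mathbf b$ and with the same block sum as $\mathbf z_0$. Then $\varpi^*=(\mathbf 1\otimes x^*,\mathbf z^*,\mathbf 1\otimes\lambda^*)$ is a fixed point of $T$. We use the coordinates
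$$u=\big(\mathbf x-\mathbf 1\otimes x^*,\ (\delta/a)(\mathbf z-\mathbf z^*),\ \boldsymbol\lambda-\mathbf 1\otimes\lambda^*\big)$$
on the invariant subspace where the blocks of $u_z$ sum to zero.

Let $P$ be the orthogonal projector onto $\{\mathbf x:\mathcal R\mathbf x\in V\}$. Then (6) gives $G(u)=G_0u+\delta Q(u)$, where
$$\begin{aligned}G_0u&=\big((I-P+P\Lambda)u_x,\ -\Lambda u_\lambda,\ \Lambda u_z+2\Lambda^2u_\lambda\big),\\ Q_x(u)&=P\mathcal R^\top\big(\mathbf F(\mathbf x)-F(x^*)+\mathbf A^\top u_\lambda\big),\qquad Q_z(u)=0,\\ Q_\lambda(u)&=Lu_\lambda-\mathbf A\mathcal R\big(2P(I-\Lambda)u_x-2\delta Q_x(u)-u_x\big).\end{aligned}$$
The map $Q$ is $O(1)$-Lipschitz and $Q(0)=0$.

In orthonormal bases adapted to the $V_j$, the matrix $G_0$ is an orthogonal direct sum of copies of
$$0,\qquad\alpha_j,\qquad I-(I-e_je_j^\top)(I-\Lambda),\qquad\begin{bmatrix}0&-\alpha_j\\ \alpha_j&2\alpha_j^2\end{bmatrix}. \tag{12}$$
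The third matrix corresponds to a direction in $V_j^\perp$. Its eigenvalues are $1$ and those of a proper principal submatrix of $\Lambda$, which lie in $(0,1/2]$. The fourth has characteristic polynomial $\zeta^2-2\alpha_j^2\zeta+\alpha_j^2$, whose zeros satisfy $|1-\zeta|^2=1-\alpha_j^2$.

Let $\Pi$ be the orthogonal projector onto
$$\ker G_0=\{(\mathbf 1\otimes x,0,\mathbf 1\otimes\lambda):x\in V,\ \lambda\in\mathbf R^m\}.$$
By (12), $\Pi G_0=G_0\Pi=0$, and $(I-G_0)^k\to\Pi$ geometrically. We identify $w\in\ker G_0$ with $(x,\lambda)$, which rescales all norms by the same factor. Define
$$\Psi(w)=\big(P_V(F(x^*+x)-F(x^*)+A^\top\lambda),\ -Ax\big).$$
At such a point, $Q_x(w)=\mathcal R^\top\Psi_x(w)$ and $Q_\lambda(w)=-\mathbf Ax+2\delta\mathbf A\Psi_x(w)$. Averaging over the players gives
$$N\Pi Q(w)=\Psi(w)+O(\delta\|Q(w)\|). \tag{13}$$

Put $\ell(u)=\|Q(\Pi u)\|+\|u-\Pi u\|$. Let $\vartheta=1$ for the exact list, and let $\vartheta$ be the length of the plain list otherwise. We take $\delta$ so small that $\vartheta^3\delta$ is below a small constant.

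**Lemma 4.** *The output $\mathcal W(u)$ of either list satisfies*
$$\mathcal W(u)=\Pi u+O(\vartheta\delta\,\ell(u)),\qquad G(\mathcal W(u))=\Pi G(u)+O(\vartheta\delta\|G(u)\|). \tag{14}$$

**Proof.** Let $u_k$ be the iterates from $u_0=u$, and let a tilde denote extrapolation as in (1). The vectors $v_k=u_k-\Pi u$ satisfy $\Pi v_0=0$ and
$$v_{k+1}=(I-G_0)\tilde v_k+O\big(\delta(\|Q(\Pi u)\|+\|\tilde v_k\|)\big). \tag{15}$$

The exact list does not depend on $\delta$. By (3), (12) and the Cayley–Hamilton theorem, its polynomial maps $G_0$ to $\Pi$. So (15) gives the first estimate.

For the second, Lipschitz continuity of $G$ shows that all $u_k$ and $\tilde u_k$ are within $O(\|G(u)\|)$ of $u$. Hence $h_k=G(u)+G_0(u_k-u)$ satisfies
$$G(u_k)=h_k+O(\delta\|G(u)\|),\qquad h_{k+1}=(I-G_0)\tilde h_k+O(\delta\|G(u)\|).$$
Since $h_0=G(u)$, the same polynomial identity proves the second estimate.

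For the plain list, $u_{k+1}-u_k=-G(u_k)$ gives
$$G(u_{k+1})=(I-G_0)G(u_k)+O(\delta\|G(u_k)\|).$$
The powers of $I-G_0$ are bounded, $\|(I-G_0)^\vartheta-\Pi\|\le\delta$ for large $C_0$, and $\vartheta\delta$ is small. Summing the errors in this recursion and in (15), with the discrete Gronwall inequality, proves (14). □

**Lemma 5.** *Let $u^+$ be the output of one period of Algorithm 3 with input $u$. Put $w=\Pi u$, $w'=w-\gamma\Psi(w)$ and $w''=w-\gamma\Psi(w')$. Then*
$$u^+=w''+O(\vartheta^3\delta\,\ell(u)).$$

**Proof.** Write $\ell=\ell(u)$. By (14), the first list produces $u'=w+O(\vartheta\delta\ell)$. Thus
$$G(u')=O(\vartheta\delta\ell),\qquad\Pi G(u')=\delta\Pi Q(w)+O(\vartheta\delta^2\ell).$$
The second list produces $y_0$ with
$$y_0=w+O(\vartheta\delta\ell),\qquad g_0=G(y_0)=\delta\Pi Q(w)+O(\vartheta^2\delta^2\ell).$$

Now apply (2) and (13), with $H\delta=N\gamma$. They give $y_1=w'+O(\vartheta^2\delta\ell)$. Since $G_0w'=0$ and $Q(w')=O(\ell)$, we obtain in turn
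$$g_1=O(\vartheta^2\delta\ell),\qquad y_2=w'+O(\vartheta^2\delta\ell),\qquad g_2=O(\vartheta^2\delta\ell).$$
Moreover, $\Pi g_2=\delta\Pi Q(w')+O(\vartheta^2\delta^2\ell)$. Therefore
$$y_3=w+O(\vartheta^2\ell),\qquad\Pi y_3=w''+O(\vartheta^2\delta\ell).$$
The output $y_3-g_3$ satisfies the same two estimates, because $g_3=O(\vartheta^2\ell)$ and $\Pi g_3=\delta\Pi Q(y_3)$. Applying (14) to the final list completes the proof. □

**Theorem 3.** *Suppose Assumptions 1–3 hold. For either list, there is $\delta>0$, depending only on $\mathcal G,\chi,\kappa$, such that Algorithm 3 converges linearly to $\varpi^*$ from every initial point. If $K$ is its period, then*
$$\|\mathbf x_{jK}-\mathbf 1\otimes x^*\|^2\le\Big(1-\frac1{32\chi\kappa+576\chi^2}\Big)^j\|\varpi_0-\varpi^*\|^2. \tag{16}$$

*(i) For the exact list, $K\le6(N+1)^2$, with $K=6N-2$ in unconstrained games. The coefficients are $O(\kappa)$, and they are $O(\sqrt\kappa)$ if $m=0$.*

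*(ii) For the plain list, $K=O(\log2\kappa)$, and each period has only three inertial steps.*

**Proof.** The map $\Psi$ is $2\chi$-Lipschitz. Writing $w'=(x',\lambda')$, we have $\langle\Psi(w'),w'\rangle\ge\mu\|x'\|^2$. The usual extragradient identity gives
$$\begin{aligned}\|w''\|^2&=\|w\|^2-2\gamma\langle\Psi(w'),w'\rangle-\gamma^2\|\Psi(w)\|^2+\gamma^2\|\Psi(w')-\Psi(w)\|^2\\ &\le\|w\|^2-2\gamma\mu\|x'\|^2-\tfrac34\gamma^2\|\Psi(w)\|^2.\end{aligned}$$
Assumption 3 gives $\|\lambda\|\le\|x\|+\|\Psi(w)\|$. Also, $\|x\|\le\|x'\|+\gamma\|\Psi(w)\|$. Thus $\|w\|\le2\|x'\|+\frac32\|\Psi(w)\|$. With $\Theta=8\chi\kappa+144\chi^2$, the Cauchy–Schwarz inequality yields
$$\|w\|^2\le\Theta\big(2\gamma\mu\|x'\|^2+\tfrac14\gamma^2\|\Psi(w)\|^2\big).$$
Hence $\|w''\|^2\le(1-1/\Theta)\|w\|^2-\frac12\gamma^2\|\Psi(w)\|^2$. By Lemma 5 and Young's inequality,
$$\|u^+\|^2\le\Big(1-\frac1{2\Theta}\Big)\|w\|^2-\frac{\gamma^2}2\|\Psi(w)\|^2+O\big(\Theta\vartheta^6\delta^2\ell(u)^2\big). \tag{17}$$

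Let $\delta_0$ be a small constant. Take $\delta=\delta_0/\kappa$ for the exact list and $\delta=\delta_0/\kappa^2$ for the plain list. Since $\ell(u)=O(\|u\|)$, the last term of (17) is at most $\|u\|^2/(4\Theta)$. Therefore
$$\|u^+\|^2\le\big(1-1/(4\Theta)\big)\|u\|^2. \tag{18}$$

If $m=0$, then $\ell(u)^2=O(\|\Psi(w)\|^2+\|u-w\|^2)$. For the exact list we can then take $\delta=\delta_0/\sqrt\kappa$. The last term of (17) is at most $\frac12\gamma^2\|\Psi(w)\|^2+\frac12\|u-w\|^2$, and (18) follows from $\|u\|^2=\|w\|^2+\|u-w\|^2$.

As $\delta\le a$, (18) implies (16). Each iterate and extrapolated point within a period is a Lipschitz function of the period's input and vanishes with it. So the whole sequence converges linearly. Statements (i) and (ii) follow from the lengths of the lists and $H=N\gamma/\delta$. □

**Corollary 1.** *Fix $\mathcal G$ satisfying Assumption 2. Consider unconstrained games satisfying Assumption 1, with $\kappa$ large, and let $0<\varepsilon\le1/4$. Choose $c$, a common step-size and $(\rho_k)$ optimally for this class, with $\eta_k\equiv1$. The worst-case number of iterations needed to reduce $\|\mathbf x_k-\mathbf 1\otimes x^*\|$ by the factor $\varepsilon$ is*

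| Longest burst allowed | Iterations |
|---|---|
| 1 or 2 | $\Theta(\kappa^2\log(1/\varepsilon))$ |
| 3 or more, or unlimited | $\Theta(\kappa\log(1/\varepsilon))$ |

**Proof.** Theorems 1 and 3 give the first lower bound and the second upper bound.

For the first upper bound, normalize $\theta_0=1$ and use the exact list. Set $\gamma=\mu$ and replace the middle block by $(0,H-1)$. The estimates for $y_1$ and $g_1$ in Lemma 5 give $u^+=w'+O(\delta\|u\|)$. Since $\|w'\|^2\le(1-\kappa^{-2})\|w\|^2$, it suffices to take $\delta=\delta_0/\kappa^2$.

The second lower bound is the standard chain argument (compare [11]), which we recall. Give the odd coordinates of $\mathbf R^n$ to one player and the even coordinates to another, and decouple all other players. With out-of-range coordinates equal to zero, put
$$(Mx)_l=\mu x_l+\tfrac12\sqrt{\theta_0^2-\mu^2}\,(x_{l+1}-x_{l-1}),\qquad x_l^*=q^l,\qquad q=\sqrt{\tfrac{\kappa-1}{\kappa+1}}.$$
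Then $F(x)=M(x-x^*)$ satisfies Assumption 1, and $Mx^*$ is supported on $\{1,n\}$. Starting from zero, all estimates after $k$ iterations vanish in coordinates $k+1,\dots,n-k$. For any given horizon and $n$ large, the relative error is therefore at least $q^k/2$. □

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, the $\Omega_i$ are polyhedra, and the shared constraints are $Ax\le b$. Let $(x^*,\lambda^*)$ be a KKT pair such that:*

*(a) the active shared constraints have positive multipliers, and $-F(x^*)-A^\top\lambda^*$ lies in the relative interior of $N_\Omega(x^*)$;*

*(b) Assumption 3 holds for the active constraints, read as equalities, and the affine hull of the smallest face of $\Omega$ containing $x^*$.*

*Then $T$ has a fixed point near which the conclusions of Theorem 3 hold, for initial points whose multipliers for the inactive constraints are zero.*

**Proof.** Choose $\mathbf z^*$ with $L\mathbf z^*=\mathbf Ax^*-\mathbf b-\mathbf 1\otimes(Ax^*-b)/N$. At the resulting fixed point, each player's dual projection is applied to $\lambda^*+\delta(Ax^*-b)/N$. This vector is positive in active rows and negative in the others. So, nearby, the projection is the identity in active rows and zero in the others.

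The cone $N_\Omega(x^*)$ spans $V^\perp$ and is the normal cone throughout the relative interior of the face. By (a), the primal projection locally equals the projection onto the affine hull of that face.

The inactive multipliers stay zero and their auxiliary variables stay constant. The other variables follow the iteration of Theorem 3. Its iterates and extrapolated points stay within a fixed multiple of the initial distance, so they remain in this neighborhood if that distance is small. □

## 5. An Illustrative Example

The large coefficients in Theorem 2 are caused by partial information. To see this, consider an unconstrained game satisfying Assumption 1 with full information, so that $G=\tau F$. Translate $x^*$ to zero, and compare the periodic sequences
$$(0,\,2,\,0,\,2)\qquad\text{and}\qquad(0,\,2,\,-1/3,\,2).$$

The first is alternating inertia. On the two-player game with Jacobian $\mu I+\sqrt{\theta_0^2-\mu^2}\,(e_1e_2^\top-e_2e_1^\top)$, the first inequality of (11) gives $\|x_k\|^2\ge(1-\kappa^{-2})^k\|x_0\|^2$ for every $\tau$.

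The second is (2) with $H=3$. For $\tau\theta_0\le1$, we have $g_j=g_0+O(\tau\theta_0\|g_0\|)$ with an absolute constant. Expand the squared norms in $x_1=y_0-g_0$, $y_3=x_1-3g_2$ and $x_4=y_3-g_3$. This gives
$$\begin{aligned}\|x_4\|^2={}&\|x_0\|^2-2\langle g_0,y_0\rangle-6\langle g_2,y_2\rangle-2\langle g_3,y_3\rangle\\ &+\|g_0\|^2+9\|g_2\|^2+\|g_3\|^2-6\langle g_2,x_1-y_2\rangle.\end{aligned}$$
Since $x_1-y_2=2g_0+O(\tau\theta_0\|g_0\|)$, the second line equals $(-1+O(\tau\theta_0))\|g_0\|^2$. Take $\tau=c_0/\theta_0$ with $c_0$ a small absolute constant. Strong monotonicity then gives
$$\|x_4\|^2\le(1-2c_0/\kappa)\|x_0\|^2.$$
With full information, changing one coefficient from $0$ to $-1/3$ therefore changes the order from $\kappa^2$ to $\kappa$.

## 6. Conclusions

For a fixed graph and fixed step-size ratios, no tuning of the alternating algorithms of [2] beats quadratic dependence on the condition number. In unconstrained games, bursts of two inertial steps give the same order, bursts of three give linear dependence, and longer bursts cannot improve that order.

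The construction assumes exact arithmetic and uses step-sizes outside the sufficient conditions of [1,2]. We have not proved global acceleration under inequality constraints, and our lower bounds are not uniform in the step-size ratios. These two questions are left for future work.
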